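# Revisiting Minima Selection: Shuffling Sees Width as Well as Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant stepsize, stochastic gradient descent (SGD) moves between the local minima of a nonconvex loss. Its long-run distribution and escape times are known when samples are drawn independently. For random reshuffling, the version used in practice, it has been open where the iterates spend their time, and whether they favor the same minima. We answer both questions for nondegenerate smooth losses, as the dataset grows with the total stepsize $\eta$ of an epoch held fixed. We need neither a small $\eta$ nor a global Lipschitz constant. The stationary distribution and the escape times are governed by an entropy cost with one constraint: each epoch must use every sample equally. The resulting barriers are never lower than those of SGD, and they are infinite for small $\eta$. Under strong isotropic noise, SGD sees only the depth $\Delta$ of a valley, whereas reshuffling with long epochs sees $\Delta+\omega^2/(2\eta)$, where $\omega$ is the width. Consequently, reshuffling can concentrate on a wide local minimum while SGD concentrates on the global one.

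## 1 Introduction

Training losses in machine learning have many local minima, and the optimizer decides which one is returned. Wide minima have long been associated with good generalization (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017), so this choice matters. For SGD with independent samples it is well understood. Azizian et al. (2024, 2025) determined, at the exponential scale, how often each minimum is visited and how long it takes to reach a global one.

Most training pipelines instead pass through the data in a freshly permuted order in each epoch. The convergence rates of this method have been studied in depth (Mishchenko et al., 2020; Li, Milzarek & Qiu, 2023; Liu, 2026). Its implicit bias has been studied through expansions of the mean iterate (Smith et al., 2021; Beneventano, 2023). These tools do not describe the rare jumps between separated minima. Beneventano (2023) records the long-standing question of whether sampling without replacement leads to different minima than sampling with replacement.

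Exit times also appear in the analysis of He et al. (2025). To dispense with Lipschitz smoothness, they stop the algorithm when it leaves a region where the loss is under control. They use the properties of that region up to the stopping time, but do not condition the permutation on staying inside. For them, the exit is a failure to be ruled out. We study the exit itself.

The objective is the empirical risk

$$
\min_{w\in\mathbb R^d}\Big\{F_n(w):=\frac1n\sum_{i=1}^n f(w;z_i)\Big\}. \tag{P}
$$

Each step has size $h=\eta/n$, where $\eta>0$ is arbitrary and fixed, and $n\to\infty$. Our results are the following.

- We determine the stationary distribution and the escape times of random reshuffling at the exponential scale (Theorems 4.5 and 4.6). To our knowledge, these are the first such results for sampling without replacement.
- We show that reshuffling never lowers a barrier. Its barriers are infinite for small $\eta$ and converge to those of SGD as $\eta\to\infty$ (Theorem 4.7).
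- For additive isotropic noise, we compute the leading difference between the two barriers. It is proportional to the squared width of the valley (Theorem 4.8). For every $\eta$, we construct a loss on which the two methods select different minima (Corollary 4.9).

## 2 Preliminaries

### 2.1 Implicit Bias of Shuffling

Smith et al. (2021) showed that the mean iterate after one epoch follows the gradient flow of a loss penalized by the sample gradient norms. They identify the requirement that $\eta$ be small as the main limitation of their analysis. Beneventano (2023) allows large curvature but keeps the analysis local, and finds a drift along flat directions. Ankirchner & Perko (2022) proposed diffusion models for sampling without replacement. Emmanouilidis et al. (2026) studied the bias of constant-stepsize reshuffling for structured variational inequalities. None of these works gives the relative weight of two separated minima.

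### 2.2 Escape from Minima

The results of Azizian et al. rest on the theory of Freidlin & Wentzell (2012), which was developed for discrete time by Kifer (1990). With independent noise, the cost of a path is the integral of a local function of position and velocity. This fails under reshuffling, because a sample used early in an epoch is unavailable later.

Earlier explanations of a preference for wide minima rely on special noise. Xie et al. (2021) take its covariance proportional to the Hessian, and Nguyen et al. (2019) assume heavy tails. The effect we find occurs for bounded, isotropic noise that does not depend on the iterate.

### 2.3 Examples

**Example 1.** Let $p(w;x)$ be a $C^2$ model that is positively homogeneous of degree $k$ in $w$. For bounded data $z=(x,y)$ and $\alpha>0$, let $f=\frac12(p-y)^2+\frac\alpha2\|w\|^2$. Phase retrieval with weight decay is the case $p=\langle x,w\rangle^2$. Such losses are generally not Lipschitz smooth. However, $\langle w,\nabla f\rangle\ge\alpha\|w\|^2-ky^2/4$, so Assumption 4.2 below holds.

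**Example 2.** The loss $f(w;z)=F(w)+\sigma\langle z,w\rangle$, with $z$ uniform on $\{\pm1\}^d$, has additive isotropic noise. We use it to isolate the effect of the sampling scheme.

## 3 Algorithm

> **Algorithm 1: Constant-stepsize gradient method**
>
> Choose $w_0$ and set $h=\eta/n$. For $t=1,2,\dots$:
>
> 1. Set $w_0^{(t)}=w_{t-1}$ and draw indices $\pi_1^{(t)},\dots,\pi_n^{(t)}$.
> 2. For $j=1,\dots,n$, set $w_j^{(t)}=w_{j-1}^{(t)}-h\nabla f\big(w_{j-1}^{(t)};z_{\pi_j^{(t)}}\big)$.
> 3. Set $w_t=w_n^{(t)}$.

We compare two ways of drawing the indices.

- In **random reshuffling (RR)**, the $\pi^{(t)}$ are independent uniform permutations of $[n]$.
- In **SGD**, all indices are independent and uniform on $[n]$.

Both schemes use the same data and the same stepsize. In both, $(w_t)$ is a Markov chain.

## 4 Long-Run Analysis

### 4.1 Main Results

**Assumption 4.1.** The samples lie in a compact metric space $Z$, and their empirical measure $\mu_n$ converges weakly to $\mu$. The functions $f$, $\nabla f$ and $\nabla^2f$ are jointly continuous in $(w,z)$. We write $F=\int f(\cdot\,;z)\,\mu(dz)$.

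**Assumption 4.2.** There is $R>0$ such that $\langle w,\nabla f(w;z)\rangle>0$ whenever $\|w\|=R$ and $z\in Z$. The initial point lies in $W=\{\|w\|\le R\}$.

**Assumption 4.3.** At each critical point $x\in W$ of $F$, the Hessian $\nabla^2F(x)$ is invertible and the covariance $\int\nabla f(x;z)\nabla f(x;z)^\top\mu(dz)$ is positive definite.

There are then finitely many critical points in $W$. Let $a_1,\dots,a_m$ be the local minimizers, and suppose $m\ge2$. Let $D_i$ be the basin of $a_i$ under gradient flow, and let $U_i\subset D_i\cap W$ be a closed ball centered at $a_i$.

The next definition describes an atypical order of the data. The value $\rho(s,z)$ is the factor by which samples near $z$ are overused at time $s$.

**Definition 4.4.** A *control* of $N$ epochs is a measurable function $\rho:[0,N\eta]\times Z\to[0,\infty)$ with $\int\rho(s,z)\mu(dz)=1$ for every $s$. Its path and its cost are given by

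$$
\dot x(s)=-\int\nabla f(x(s);z)\rho(s,z)\,\mu(dz),\qquad
J(\rho)=\int_0^{N\eta}\!\!\int\rho\log\rho\;d\mu\,ds .
$$

The control is *balanced* if

$$
\int_{(t-1)\eta}^{t\eta}\rho(s,z)\,ds=\eta\qquad\text{for all }t\in[N]\text{ and }\mu\text{-almost all }z. \tag{1}
$$

Let $V^{\rm sgd}(x,y)$ be the infimum of $J$ over controls, of any number of epochs, that lead from $x$ to $y$. Let $V^{\rm rr}_\eta(x,y)$ be the infimum over balanced controls. Either may be infinite.

We omit the superscript in statements that hold for both schemes. The *barrier* and the *energy* of $a_i$ are

$$
B_i=\min_{j\ne i}V(a_i,a_j),\qquad
E_i=\min_{\mathcal T}\sum_{(k\to l)\in\mathcal T}V(a_k,a_l),
$$

where $\mathcal T$ ranges over the spanning trees of $[m]$ with all edges directed toward $i$.

#### 4.1.1 General Losses

For large $n$, the chain $(w_t)$ is a finite mixture of continuous maps of $W$ into itself, so it has a stationary distribution. We do not need uniqueness. Proofs for this subsection are in Appendix A.1.

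**Theorem 4.5 (long-run distribution).** *Under Assumptions 4.1–4.3, let $\lambda_n$ be any stationary distribution on $W$, for either scheme. Then $\lambda_n(\bigcup_iU_i)\to1$. If $\min_kE_k<\infty$, then for every $i$,*

$$
\lim_{n\to\infty}h\log\lambda_n(U_i)=-\big(E_i-\min_kE_k\big).
$$

**Theorem 4.6 (escape time).** *Under Assumptions 4.1–4.3, start either scheme at a point of $D_i\cap W$. Let $\tau$ be the first $t$ with $w_t\in\bigcup_{j\ne i}U_j$. Then $h\log\tau\to B_i$ in probability, and $h\log\mathbb E\tau\to B_i$.*

For SGD, these statements have the form found by Azizian et al. (2024, 2025), and we include them for comparison. The case of RR is new. When $m=2$, we have $E_1=B_2$ and $E_2=B_1$, so the minimizer with the larger barrier is selected.

#### 4.1.2 Comparison with SGD

Let $G$ and $L$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on $W\times Z$. The value $V^{\rm sgd}(a_i,a_j)$ does not depend on $\eta$, because resting at $a_j$ costs nothing. The proof of the next result is in Appendix A.2.

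**Theorem 4.7.** *Under Assumptions 4.1–4.3, the following hold.*

1. *For every $\eta$, we have $V^{\rm rr}_\eta(a_i,a_j)\ge V^{\rm sgd}(a_i,a_j)$.*
2. *As $\eta\to\infty$, we have $V^{\rm rr}_\eta(a_i,a_j)\to V^{\rm sgd}(a_i,a_j)$.*
3. *Suppose that $U_i$ has radius $r$, that $\nabla^2F\succeq\kappa I$ on $U_i$ with $\kappa>0$, and that $\eta\le\min\{1/L,\kappa r/(LG)\}$. Then $B_i^{\rm rr}=\infty$. For large $n$, no sequence of permutations takes $(w_t)$ out of $U_i$.*

#### 4.1.3 Additive Noise

Now let $f(w;z)=F(w)+\sigma\langle z,w\rangle$. Assume that $F$ is $C^2$, has invertible Hessians at its critical points, and satisfies $\langle w,\nabla F(w)\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$. Assume that $\mu$ is symmetric and compactly supported, has identity covariance, and satisfies $\int e^{\langle\theta,z\rangle}d\mu\le e^{\|\theta\|^2/2}$ for all $\theta$. The uniform law on $\{\pm1\}^d$ qualifies. Assumptions 4.2 and 4.3 then hold, and we take $R$ large enough that $W$ contains every critical point.

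Fix a minimizer $a$ with basin $D\subset\mathbb R^d$. Suppose that $F$ attains its minimum over $\partial D$ at a unique point $c$, and that $c$ also lies on the boundary of another minimizer's basin. Let $\Gamma$ be the union of the gradient flow trajectories from $c$ to $a$. Appendix A.3 shows that $\Gamma$ is nonempty. Define the *depth* $\Delta$ and the *width* $\omega$ by

$$
\Delta=F(c)-F(a),\qquad
\omega^2=2\inf_{p\in\Gamma}\big(\|p-a\|^2+\|c-p\|^2\big).
$$

We always have $\|c-a\|\le\omega\le\sqrt2\,\|c-a\|$, and $\omega=|c-a|$ in dimension one.

**Theorem 4.8 (width law).** *There are constants $C,\sigma_0,\eta_0$ and a function $\epsilon(\eta)\to0$ as $\eta\to\infty$ with the following property. For all $\sigma\ge\sigma_0$ and $\eta\ge\eta_0$, the barriers of $a$ satisfy*

$$
0\le\sigma^2B^{\rm sgd}-2\Delta\le\frac C{\sigma^2},
\qquad
\Big|\sigma^2B^{\rm rr}-2\Delta-\frac{\omega^2}{\eta}\Big|\le\frac{\epsilon(\eta)}\eta+\frac C{\sigma^2}.
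$$

To this order, when two valleys share a pass and $1\ll\eta\ll\sigma^2$, SGD ranks them by $F(a)$ and RR ranks them by $F(a)-\omega^2/(2\eta)$. The next result shows that width can outweigh any difference in depth.

**Corollary 4.9 (different minima).** *For every $\eta>0$ and $0<\Delta_1<\Delta_2$, there are a smooth double well $F$ on $\mathbb R$ with these depths and a noise level $\sigma$ such that the following holds for $\mu$ uniform on $\{\pm1\}$. The stationary distributions of SGD converge to the point mass at the global minimizer. Those of RR converge to the point mass at the other minimizer.*

Both results are proved in Appendix A.3.

### 4.2 Proof Sketch and Technical Novelty

Like He et al. (2025), we control the inner iterates deterministically and apply probabilistic arguments only at epoch boundaries. An epoch is summarized by a measure that records which samples are used when, and the large deviations of this measure are known. The passage from transition estimates to spanning trees is that of Freidlin and Wentzell. Two further steps are needed.

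First, that theory uses cheap corrections near critical points. Under (1), every push must be undone within the same epoch, so nondegenerate noise alone does not provide them. Lemma A.4 shows that curvature does: an early push and an opposite late push have different effects at the end of the epoch.

Second, an escape path cannot simply be cut where it leaves the basin, because the samples it has postponed must still be used. Our treatment resembles the separation made by He et al., whose stopping argument builds on Li et al. (2023). We stop the trajectory at the exit, and keep the constraint on the permutation for the whole epoch. This gives inequality (5), in which each epoch pays for the square of its displacement. A nearly optimal escape makes almost all of its displacement in two epochs, which produces the width term.

### 4.3 Limitations and Future Work

- The results are asymptotic in $n$, with $d$ and $\eta$ fixed. They give exponents but not prefactors.
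- Assumption 4.3 excludes manifolds of minimizers, and minimizers at which all sample gradients vanish.
- Theorems 4.5–4.7 allow general state-dependent noise. We prove the explicit width law only for additive isotropic noise.

## 5 A Worked Example

We report no simulations, but the coefficient of the new term can be checked by hand. Take $F(w)=\kappa w^2/2$ in Example 2, with equally many samples $+1$ and $-1$. One epoch of RR gives

$$
w_t=(1-h\kappa)^nw_{t-1}-\sum_{j=1}^nb_jz_{\pi_j},\qquad b_j=h\sigma(1-h\kappa)^{n-j}.
$$

The sum has variance $\frac n{n-1}\sum_j(b_j-\bar b)^2$, where $\bar b$ is the mean of the $b_j$. The stationary variance is therefore asymptotic to

$$
s^2=\frac{h\sigma^2}{2\kappa}\Big(1-\frac{2\tanh(\kappa\eta/2)}{\kappa\eta}\Big).
$$

For SGD the bracket is $1$. As $\eta\to\infty$, the corresponding Gaussian exponent is

$$
\frac{w^2}{2s^2}=\frac1{h\sigma^2}\Big(2F(w)+\frac{2w^2}\eta+O(\eta^{-2})\Big).
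$$

This agrees with (5) for a displacement $w$ made in one epoch.

## 6 Conclusion

In the regime studied here, the long-run behavior of random reshuffling follows from that of SGD by imposing one constraint per epoch. The constraint can only raise barriers, and under isotropic noise it raises those of wide valleys the most. Sampling without replacement can therefore change which minimum is selected.

## A Appendix

### A.1 Analysis for General Losses

We treat both schemes together. A control is *admissible* for RR if it is balanced, and every control is admissible for SGD. Concatenating controls shows that $V$ satisfies the triangle inequality. The only control of cost zero is $\rho\equiv1$, whose path is the gradient flow of $F$. Probability estimates are asserted for all sufficiently large $n$.

#### A.1.1 Lemmas

Let $\mathcal P$ be the set of measures on $[0,\eta]\times Z$ whose first marginal is Lebesgue measure. It is compact and metrizable in the weak topology. Epoch $t$ defines $\nu_t=ds\,\delta_{z(s)}(dz)\in\mathcal P$, where $z(s)$ is the sample used at step $\lceil s/h\rceil$.

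**Lemma A.1.** *For large $n$, all inner iterates stay in $W$. For $x\in W$ and $\nu\in\mathcal P$, the equation*

$$
x(s)=x-\int_{[0,s]\times Z}\nabla f(x(s');z)\,\nu(ds',dz)
$$

*has a unique solution, which stays in $W$. The map $\Phi(x,\nu)=x(\eta)$ is continuous, and $w_t=\Phi(w_{t-1},\nu_t)+O(h)$ uniformly.*

*Proof.* By compactness, there is $\delta>0$ such that $\langle w,\nabla f\rangle\ge\delta$ on the shell $R-\delta\le\|w\|\le R$. A step from the shell changes $\|w\|^2$ by at most $-2h\delta+h^2G^2<0$. A step from the inner ball has length at most $hG\le\delta$. So the iterates stay in $W$ by induction. The same sign condition confines $x(s)$, and existence and uniqueness follow from local Lipschitz continuity.

Let $(x^k,\nu^k)\to(x,\nu)$. Then

$$
\|x^k(s)-x(s)\|\le\|x^k-x\|+L\int_0^s\|x^k(s')-x(s')\|\,ds'+\Big\|\int_{[0,s]\times Z}\nabla f(x(s');z)\,d(\nu^k-\nu)\Big\|.
$$

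The last term tends to zero for each $s$ and is $2G$-Lipschitz in $s$, so it tends to zero uniformly. Grönwall's inequality gives continuity. Finally, an epoch is the Euler scheme for $\nu_t$, with error at most $LGh^2/2$ per step. Its total error is at most $\eta e^{L\eta}LGh/2$. ∎

Put $I(\nu)=J(\rho)$ if $\nu=\rho\,ds\,d\mu$ for an admissible one-epoch control $\rho$, and $I(\nu)=\infty$ otherwise. This is a relative entropy restricted to a closed set, so it is lower semicontinuous. The next lemma is a known type of result (see Trashorras, 2008, for permutations). We include the counting argument for the form we need.

**Lemma A.2.** *The measure $\nu_1$ satisfies the large deviation principle on $\mathcal P$ with speed $1/h$ and rate $I$.*

*Proof.* Since $\mathcal P$ is compact, it suffices to show that small balls about each $\nu$ have upper and lower exponents tending to $-I(\nu)$ (Dembo & Zeitouni, 1998, Theorem 4.1.11). Under RR, the second marginal of $\nu_1$ is $\eta\mu_n$. So if the second marginal of $\nu$ is not $\eta\mu$, a small ball eventually has probability zero. We set this case aside.

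Split the steps into a fixed number of nearly equal consecutive blocks. Split $Z$ into finitely many small cells $Z_l$ whose boundaries are null for $\mu$ and for the second marginal of $\nu$. Let $n_{kl}$ count the steps of block $k$ that use a sample in $Z_l$, and write $n_{k\cdot}$ and $n_{\cdot l}$ for the margins. An attainable table has probability

$$
\frac{\prod_kn_{k\cdot}!\,\prod_ln_{\cdot l}!}{n!\,\prod_{k,l}n_{kl}!}\quad\text{under RR},
\qquad
\prod_k\Big(n_{k\cdot}!\prod_l\frac{\mu_n(Z_l)^{n_{kl}}}{n_{kl}!}\Big)\quad\text{under SGD}.
$$

Under RR we have $n_{\cdot l}=n\mu_n(Z_l)$. With $p=(n_{kl}/n)$, Stirling's formula turns both expressions into

$$
\exp\Big(-n\sum_{k,l}p_{kl}\log\frac{p_{kl}}{p_{k\cdot}\,\mu_n(Z_l)}+O(\log n)\Big).
$$

There are only polynomially many tables. Weak closeness to $\nu$ forces $p$ to be close to the table of $\nu/\eta$. The discretized entropy is lower semicontinuous, and at $\nu$ it converges to $I(\nu)/\eta$ as the mesh tends to zero. This gives the upper bound.

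If $I(\nu)<\infty$, the table of $\nu/\eta$ is a limit of attainable tables. To see this, scale it down slightly, round down, and fill the remaining deficits in the prescribed margins. For SGD, leave the cells with $\mu(Z_l)=0$ empty. The limiting entropy is at most $I(\nu)/\eta$ by Jensen's inequality. Closeness of tables implies weak closeness up to the mesh, which gives the lower bound. ∎

**Lemma A.3.** *Fix $N$.*

*(a) Let $\mathcal C\subset W^{N+1}$ be closed. Let $J(\mathcal C)$ be the least cost of an admissible control whose path, from some starting point, has its epoch points in $\mathcal C$. This infimum is attained when finite, and*

$$
\limsup_n\,h\log\sup_{x\in W}\mathbb P_x\big((w_0,\dots,w_N)\in\mathcal C\big)\le-J(\mathcal C).
$$

*(b) Let an admissible control $\rho$ have epoch points $x_0,\dots,x_N$. For each $\delta>0$ there is $\delta'>0$ such that*

$$
\liminf_n\,h\log\inf_{x\in W,\ \|x-x_0\|\le\delta'}\mathbb P_x\big(\max_t\|w_t-x_t\|<\delta\big)\ge-J(\rho).
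$$

*Proof.* The $\nu_t$ are independent, so $(\nu_1,\dots,\nu_N)$ has rate $\sum_tI(\nu_t)$. For (a), Lemma A.1 shows that on the event this vector belongs to the closed set of vectors whose path, from some starting point, is within $\delta$ of $\mathcal C$. Apply the upper bound and let $\delta\to0$, using compactness and lower semicontinuity. For (b), Lemma A.1 shows that the event holds throughout a fixed open neighborhood of the given control. Apply the lower bound. ∎

In particular, a closed set that contains no gradient flow path has exponentially small probability. Hence, over any fixed number of epochs, the chain follows the gradient flow with probability tending to one, uniformly in the starting point.

**Lemma A.4 (balanced steering).** *Let $x$ be a critical point and $\varepsilon>0$. Any two points sufficiently close to $x$ are joined by a balanced one-epoch control of cost at most $\varepsilon$.*

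*Proof.* Let $H$ and $\Sigma$ be the Hessian and the covariance at $x$. For $\theta\in\mathbb R^d$, define

$$
K(s)=e^{-(\eta-s)H}-\frac1\eta\int_0^\eta e^{-s'H}ds',\qquad
\rho_\theta(s,z)=1-\langle K(s)\theta,\nabla f(x;z)\rangle .
$$

Since $\nabla F(x)=0$ and $\int_0^\eta K=0$, this is a balanced control for small $\theta$. Its cost is $O(\|\theta\|^2)$.

The endpoint of its path is a $C^1$ function of the starting point and of $\theta$, and it equals $x$ at $(x,0)$. Linearizing there, its derivative in $\theta$ is

$$
\int_0^\eta e^{-(\eta-s)H}\,\Sigma K(s)\,ds=\int_0^\eta K(s)\Sigma K(s)\,ds .
$$

If $K(s)\theta=0$ for all $s$, differentiating gives $H\theta=0$, so $\theta=0$. As $K(s)$ is symmetric and $\Sigma\succ0$, the derivative is positive definite. The implicit function theorem completes the proof. ∎

Following the flow and then applying Lemma A.4 shows that $V(y,a_j)=0$ for $y\in D_j\cap W$.

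In the next two lemmas the balls $U_i$ have a common small radius $r$. We take it so small that the $r$-balls about all critical points are disjoint and lie in $W$, and that $F$ is strongly convex on each $U_i$. Write $U=\bigcup_iU_i$ and $T=\min\{t\ge1:w_t\in U\}$. Let $k_0$ be the number of critical points.

**Lemma A.5.** *There is $\beta>0$ such that $\mathbb P_x(w_1\notin U_i)\le e^{-\beta/h}$ for all $i$ and $x\in U_i$. For each $\varepsilon>0$ there is $N$ such that $\mathbb P_x(T\le N)\ge e^{-\varepsilon/h}$ for all $x\in W$.*

*Proof.* The flow maps $U_i$ into its interior, so the first claim follows from Lemma A.3(a).

From any $x$, the flow converges to a critical point. If that point is not a minimizer, Lemma A.4 moves us to a point of lower loss than it, at cost less than $\varepsilon/(2k_0)$. The critical values met in this way strictly decrease. After at most $k_0$ such moves, we reach the interior of $U$ at total cost less than $\varepsilon/2$. Apply Lemma A.3(b) and cover $W$ by finitely many of the resulting neighborhoods. ∎

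By the Markov property, $\mathbb P_x(T>kN)\le\exp(-ke^{-\varepsilon/h})$. Since $\varepsilon$ is arbitrary, for every $\varepsilon>0$ we obtain

$$
\sup_x\mathbb E_xT\le e^{\varepsilon/h},\qquad
h\log\sup_x\mathbb P_x(T>e^{\varepsilon/h})\to-\infty. \tag{2}
$$

**Lemma A.6.** *Let $i\ne j$.*

*(a) If $v>V(a_i,a_j)$, there is $N_0$ such that $\mathbb P_x(w_{N_0}\in U_j)\ge e^{-v/h}$ for all $x\in U_i$.*

*(b) If $v<V(a_i,a_j)$, then for all sufficiently small $\varepsilon$, and all sufficiently small $r$ depending on $\varepsilon$,*

$$
\sup_{x\in U_i}\mathbb P_x\big(w_t\in U_j\text{ for some }t\le e^{\varepsilon/h}\big)\le e^{-v/h}.
$$

*Proof.* (a) Apply Lemma A.3(b) to a control from $a_i$ to $a_j$ of cost less than $v$. From $U_i$, the chain reaches the required neighborhood of $a_i$ at a fixed time, with probability tending to one.

(b) We may assume $v\ge0$. Choose $\varepsilon$ so that $M=v+(4k_0+1)\varepsilon<V(a_i,a_j)$. Put $V_M=\min\{V,M\}$, which also satisfies the triangle inequality. Choose $r$ so that Lemma A.4 applies, with this $\varepsilon$, in the closed $r$-ball $O_p$ about every critical point $p$. Let $O$ be the union of these balls.

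We first show that, for critical points $p\ne q$,

$$
\sup_{x\in O_p}\mathbb P_x(\text{the first return to }O\text{ is in }O_q)\le e^{-(V_M(p,q)-3\varepsilon)/h}. \tag{3}
$$

An epoch of gradient flow that starts outside the interior of $O$ lowers $F$ by a fixed amount. So there is $N_1$ such that no gradient flow path stays outside that interior for $N_1$ epochs. By Lemma A.3(a) and the Markov property, there is $N$ such that the return takes more than $N$ epochs with probability at most $e^{-M/h}$. On the other hand, by Lemma A.4, every admissible control from $O_p$ to $O_q$ costs at least $V(p,q)-2\varepsilon$. Lemma A.3(a) now gives (3).

Consider a trajectory from $U_i$ up to its first visit to $U_j$. Take its last visit to $U_i$ and the ball of $O$ that it enters next. Then take its last visit to that ball and the ball it enters next, and continue. This gives distinct critical points $a_i=p_0,\dots,p_l=a_j$, with $l<k_0$, and $l$ crossings of the type in (3) on nonoverlapping time intervals.

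There are at most $k_0^{k_0}$ choices of the points and $(1+e^{\varepsilon/h})^{k_0}$ choices of the departure times. By the Markov property and the triangle inequality, each choice has probability at most $e^{-(M-3k_0\varepsilon)/h}$. The union bound is $O(e^{-(v+\varepsilon)/h})$. ∎

Let $Y_N$ be the position at the $N$-th return to $U$. For fixed $N$, Lemma A.6(b) and (2) give

$$
\sup_{x\in U_i}\mathbb P_x(Y_N\in U_j)\le2e^{-v/h}. \tag{4}
$$

#### A.1.2 Proofs of the Theorems

**Proof of Theorem 4.5.** We may shrink the balls. Indeed, from $U_i$ the chain is in any given smaller ball about $a_i$ at a fixed time with probability at least $1/2$. By stationarity, the masses of the two balls differ by a factor of at most two.

For each $k\ne l$, choose a finite $v^-_{kl}<V(a_k,a_l)$. When $V(a_k,a_l)$ is finite, also choose $v^+_{kl}>V(a_k,a_l)$. Take $r$ so small that (4) holds for all the $v^-_{kl}$.

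Since $T$ is finite almost surely from every point, the restriction of $\lambda_n$ to $U$ is invariant for the return chain, and Kac's formula gives

$$
\lambda_n(W\setminus U)=\int_U\mathbb E_x[T-1]\,\lambda_n(dx)\le e^{-\beta/h}\sup_y\mathbb E_yT .
$$

The right side tends to zero by (2). This proves the first claim.

Take $N$ at least as large as every $N_0$ supplied by Lemma A.6(a) for the $v^+_{kl}$. Once in $U_l$, the chain stays there for $N$ further epochs with probability tending to one. If this happens from time $N_0$, then $Y_N\in U_l$. Hence, for $x\in U_k$,

$$
\tfrac12e^{-v^+_{kl}/h}\le\mathbb P_x(Y_N\in U_l)\le2e^{-v^-_{kl}/h},
$$

where the lower bound is read as zero if $V(a_k,a_l)=\infty$.

For all $k,l$, let $P_{kl}$ be the average of $\mathbb P_x(Y_N\in U_l)$ under $\lambda_n$ conditioned on $U_k$. If $\lambda_n(U_k)=0$, use $x=a_k$. Then $P$ is a stochastic matrix with stationary vector $(\lambda_n(U_k)/\lambda_n(U))_k$.

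Let $S_i$ be the sum of $\prod_{(k\to l)\in\mathcal T}P_{kl}$ over the spanning trees $\mathcal T$ directed toward $i$. The Markov chain tree theorem (see Freidlin & Wentzell, 2012, Chapter 6) states that if $\sum_kS_k>0$, then the unique stationary vector is $(S_i/\sum_kS_k)_i$. Positivity holds because some $E_k$ is finite. Insert the bounds on $P_{kl}$, let $n\to\infty$, and then let $v^\pm_{kl}\to V(a_k,a_l)$. ∎

**Proof of Theorem 4.6.** Suppose $B_i<\infty$, and let $\varepsilon>0$. By Lemmas A.5 and A.6(a), from every point of $W$ the chain reaches $\bigcup_{j\ne i}U_j$ within a fixed number $N$ of epochs with probability at least $e^{-(B_i+2\varepsilon)/h}$. Thus $\mathbb E\tau\le Ne^{(B_i+2\varepsilon)/h}$. Markov's inequality gives the upper bound in probability.

For the lower bound, let $v'<v<B_i$. Choose smaller balls for which (4) holds for every $j\ne i$, and let $\tau'$ be the corresponding hitting time. With probability tending to one, the chain reaches the small ball about $a_i$ before $\tau'$. Each later return lands in another ball with probability at most $2me^{-v/h}$, and takes at least one epoch. Therefore $\mathbb P(\tau'\le e^{v'/h}+N)\to0$ for every fixed $N$.

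For a suitable fixed $N$, the strong Markov property gives $\tau'\le\tau+N$ with conditional probability at least $1/2$ when $\tau$ is finite. So $\mathbb P(\tau\le e^{v'/h})\to0$. This also gives the lower bound on $\mathbb E\tau$. ∎

### A.2 Comparison Analysis

**Proof of Theorem 4.7.** Part 1 holds because balanced controls form a subset of all controls.

For part 2, we may assume that $V^{\rm sgd}(a_i,a_j)$ is finite. Take a control $\rho$ on $[0,S]$ from $a_i$ to $a_j$ whose cost is within $\varepsilon$ of this value. Define

$$
\rho^M=\min\{\rho,M\}+1-\int\min\{\rho,M\}\,d\mu .
$$

These are bounded controls that converge to $\rho$ and satisfy $\rho^M\le\rho+1$. Their costs converge by dominated convergence, and their endpoints converge by Lemma A.1. Fix $M$ so that the cost is within $2\varepsilon$ of $V^{\rm sgd}(a_i,a_j)$ and the endpoint lies in a small ball about $a_j$ on which $F$ is strongly convex.

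Let $Q(z)=\int_0^S(\rho^M(s,z)-1)\,ds$, a bounded function of mean zero. On $(S,\eta]$, continue with the control $1-Q(z)/(\eta-S)$. For large $\eta$ this is nonnegative, and the whole epoch is balanced. Since $x\log x\le x(x-1)$, the added cost is at most $\int Q^2d\mu/(\eta-S)$. During the continuation the drift is $-\nabla F+O(1/\eta)$, so the path stays in the small ball. From there the cost to $a_j$ is zero. Let $\eta\to\infty$ and then $\varepsilon\to0$.

Part 3 adapts the argument of He et al. (2025) for arbitrary orders. The $j$-th inner iterate is within $jhG$ of $w_{t-1}$. Hence, for every permutation,

$$
\|w_t-w_{t-1}+\eta\nabla F_n(w_{t-1})\|\le LG\eta^2/2\le\eta\kappa r/2 .
$$

For $w\in U_i$ we have $\|w-\eta\nabla F(w)-a_i\|\le(1-\eta\kappa)r$. Also, $\nabla F_n\to\nabla F$ uniformly on $W$. So $U_i$ is invariant for large $n$. By (1), the same estimate holds for every balanced control, with $F$ in place of $F_n$. No balanced control reaches another minimizer. ∎

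### A.3 Additive Noise Analysis

The set $\partial D$ is forward invariant under gradient flow, so its minimizer $c$ is critical. The only critical points in $\overline D\cap\{F\le F(c)\}$ are $a$ and $c$.

To see that $\Gamma$ is nonempty, take points of $D$ tending to $c$, and follow the flow until it leaves a small ball about $c$. The exit times tend to infinity. A limit $p$ of the exit points therefore has a backward orbit that stays in the ball and converges to $c$. Then $p\in\overline D$ and $F(p)<F(c)$, so $p\in D$ and hence $p\in\Gamma$.

For a control $\rho$, put $u(s)=-\sigma\int z\rho(s,z)\mu(dz)$. Its path solves $\dot x=-\nabla F(x)+u$. The variational formula for entropy gives $\int\rho\log\rho\,d\mu\ge\langle\theta,\int z\rho\,d\mu\rangle-\|\theta\|^2/2$ for every $\theta$. Optimizing over $\theta$ yields

$$
\sigma^2J(\rho)\ge A:=\frac12\int\|u\|^2ds .
$$

If $\rho$ is balanced, then $u$ integrates to zero over every epoch. With $v=\dot x-\nabla F(x)$, we have the classical identities for gradient systems

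$$
u=2\dot x-v,\qquad \|u\|^2=\|v\|^2+4\frac d{ds}F(x).
$$

**Lemma A.7 (stopped path).** *Let a path start at $a$ and first reach $\partial D$ at time $s_*$. Put $y(s)=x(\min\{s,s_*\})$. Let $q=v$ before $s_*$ and $q=-u$ afterwards. Then*

$$
A=2\big(F(x(s_*))-F(a)\big)+\frac12\int\|q\|^2ds .
$$

*If $u$ integrates to zero over every epoch, then*

$$
A\ge2\Delta+\frac2\eta\sum_t\|y(t\eta)-y((t-1)\eta)\|^2. \tag{5}
$$

*Proof.* The equality follows by integrating the second identity up to $s_*$. We have $u=2\dot y-q$ both before and after $s_*$. So the integral of $q$ over epoch $t$ is $2(y(t\eta)-y((t-1)\eta))$. Apply Cauchy–Schwarz on each epoch and use $F(x(s_*))\ge F(c)$. ∎

**Proof of Theorem 4.8.**

*Lower bound.* Consider paths from $a$ that leave $D$ and whose $u$ integrates to zero over every epoch. We claim that they all satisfy $A\ge2\Delta+(\omega^2-o(1))/\eta$ as $\eta\to\infty$. This claim does not involve $\sigma$.

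If it fails, there are $\varepsilon>0$ and such paths with $\eta\to\infty$ and $A\le2\Delta+(\omega^2-\varepsilon)/\eta$. Lemma A.7 gives $F(x(s_*))\to F(c)$, so $x(s_*)\to c$. It also gives $\frac12\int_0^{s_*}\|v\|^2\le\omega^2/\eta$. Expanding $\|v\|^2$, for $0\le s\le s'\le s_*$ we get

$$
\int_s^{s'}\|\dot x\|\,\|\nabla F(x)\|\le\frac12\int_s^{s'}\big(\|\dot x\|^2+\|\nabla F(x)\|^2\big)\le F(x(s'))-F(x(s))+\frac{\omega^2}\eta . \tag{6}
$$

In particular, $F(x(s))\le F(c)+o(1)$ on $[0,s_*]$, so the stopped paths lie in a compact set.

Choose $s_0<s_*$ with $F(x(s_0))=F(a)+\Delta/2$. Since $\int_0^{s_*}\|v\|^2\to0$, a subsequence of the shifted paths $x(s_0+\cdot)$ converges locally uniformly to a nonconstant solution $\gamma$ of $\dot\gamma=\nabla F(\gamma)$. Such a solution cannot meet $a$ or $c$ in finite time, so $s_0\to\infty$ and $s_*-s_0\to\infty$. The curve $\gamma$ stays in $\overline D\cap\{F\le F(c)\}$. It therefore runs from $a$ to $c$ and lies in $\Gamma$.

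Fix a small $\delta>0$. Crossing the shell between radii $\delta/2$ and $\delta$ about $a$ or $c$ contributes at least some $b_\delta>0$ to the left side of (6). Choose $S$ so that $F(\gamma(-S))-F(a)$ and $F(c)-F(\gamma(S))$ are both less than $b_\delta$. Set $y=a$ at negative times. By (6), for large $\eta$ the path $y$ is within $\delta$ of $a$ before time $s_0-S$, and within $\delta$ of $c$ after time $s_0+S$. In between, it is within $\delta$ of $\Gamma$.

Let $t\eta$ be the epoch boundary nearest to $s_0$. When $\eta>2S$, the points $y((t-1)\eta)$, $y(t\eta)$ and $y((t+1)\eta)$ are within $\delta$ of $a$, $\overline\Gamma$ and $c$, respectively. The sum in (5) is thus at least $\omega^2/2-O(\delta)$. For small $\delta$ this is a contradiction.

*Upper bound.* Fix $p\in\Gamma$, and let $\dot\gamma=\nabla F(\gamma)$ with $\gamma(0)=p$. The Hessians at $a$ and $c$ are invertible, so $\gamma$ converges exponentially fast to $a$ as $s\to-\infty$ and to $c$ as $s\to\infty$. We use two epochs, $[-\eta,0]$ and $[0,\eta]$. On the first, for $\xi\in\mathbb R^d$, set

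$$
x(s)=\gamma(s)+\frac{|s|}\eta\big(a-\gamma(-\eta)\big)+\min\{1,|s|,\eta-|s|\}\,\frac\xi\eta .
$$

This path runs from $a$ to $p$. Let $H=\nabla^2F(a)$. Uniformly for bounded $\xi$, we have $v=O(1/\eta)$ on the whole epoch, and $\eta v(s)\to-H\xi$ uniformly on $[-\eta+1,-\sqrt\eta]$. Consequently,

$$
\int_{-\eta}^0v=-H\xi+o(1),\qquad \eta\int_{-\eta}^0\|v\|^2=\|H\xi\|^2+o(1).
$$

The condition $\int u=0$ is equivalent to $\int v=2(p-a)$. The continuous map $\xi\mapsto\xi+H^{-1}(\int v-2(p-a))$ equals $-2H^{-1}(p-a)+o(1)$. By Brouwer's theorem, for large $\eta$ it has a fixed point within $o(1)$ of this value. For that $\xi$,

$$
\int_{-\eta}^0u=0,\qquad \frac12\int_{-\eta}^0\|v\|^2=\frac{2\|p-a\|^2+o(1)}\eta .
$$

The same construction on $[0,\eta]$, with $\nabla^2F(c)$, leads from $p$ to $c$. The combined path has

$$
A=2\Delta+\frac{2(\|p-a\|^2+\|c-p\|^2)+o(1)}\eta .
$$

For large $\eta$, both $A$ and $\sup\|u\|$ are bounded by constants independent of $p$ and $\eta$.

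Now take $\rho(s,z)=1-\langle u(s),z\rangle/\sigma$. For $\sigma\ge\sigma_0$ its values lie in $[1/2,3/2]$. It is balanced, and it produces this path because $\mu$ has identity covariance. For $|\zeta|\le1/2$ we have $(1+\zeta)\log(1+\zeta)=\zeta+\zeta^2/2-\zeta^3/6+O(\zeta^4)$. The odd terms integrate to zero by symmetry, so $\sigma^2J(\rho)\le A+C/\sigma^2$.

By Lemma A.4, the basin of another minimizer can be entered from $c$ at arbitrarily small cost. Taking $p$ nearly optimal proves the upper bound on $B^{\rm rr}$.

*SGD.* The equality in Lemma A.7 gives $\sigma^2B^{\rm sgd}\ge2\Delta$. The upper bound follows from $B^{\rm sgd}\le B^{\rm rr}$ by letting $\eta\to\infty$. ∎

**Proof of Corollary 4.9.** Replacing $F(w)$, $\sigma$ and $\eta$ by $F(w/\theta)$, $\sigma/\theta$ and $\theta^2\eta$ multiplies the iterates by $\theta$. It is therefore enough to treat one value of $\eta$.

First fix $F$ on $(-\infty,1]$, with quadratic growth at $-\infty$ and exactly two critical points, both nondegenerate. These are a minimizer $a_2<0$ with $F(a_2)=-\Delta_2$ and a maximizer at $0$ with $F(0)=0$. Require $F(1)>-\Delta_1$.

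Fix $\eta$ so large that the path constructed above, from $a_2$ to $0$, stays in $(-\infty,1]$. Then there are $A_0$ and $\sigma_0$ such that $\sigma^2V^{\rm rr}_\eta(a_2,0)\le A_0$ for all $\sigma\ge\sigma_0$, however $F$ is continued.

Continue $F$ smoothly, with quadratic growth at $+\infty$ and exactly one further critical point. This is a nondegenerate minimizer $a_1=\omega>1$ with $F(a_1)=-\Delta_1$. By Lemma A.4, $\sigma^2B_2^{\rm rr}\le A_0$.

A balanced path from $a_1$ to $a_2$ has an epoch that starts at or above $\omega/2$ and ends below $\omega/2$. Its displacement over this epoch is $-\int F'(x)$, so $F'(x)>0$ at some time. Since $F'\le0$ on $[0,\omega]$, the path visits both $\omega/2$ and a point outside $[0,\omega]$ within that epoch. Hence $\int\dot x^2\ge\omega^2/(4\eta)$, and

$$
A=\frac12\int\big(\dot x^2+F'(x)^2\big)+F(a_2)-F(a_1)\ge\frac{\omega^2}{8\eta}-\Delta_2 .
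$$

Choose $\omega$ so that the right side exceeds $A_0$. Then $B_2^{\rm rr}$ is finite and $B_2^{\rm rr}<B_1^{\rm rr}$ for all $\sigma\ge\sigma_0$.

With $F$ now fixed, Theorem 4.8 gives $B_1^{\rm sgd}<B_2^{\rm sgd}<\infty$ for large $\sigma$. By Theorem 4.5, RR concentrates at $a_1$ and SGD concentrates at $a_2$. ∎
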